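# Vanishing of the storage capacity of balanced spike-timing-dependent plasticity for unbiased patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spike-timing-dependent plasticity (STDP) can store a sequence of random binary patterns when long-term potentiation (LTP) and long-term depression (LTD) cancel on average. We ask whether the patterns must also be biased, and prove that at small loading rates they must. We study the synchronous network of Matsumoto and Okada in the thermodynamic limit, with a constant uniform threshold, firing rate $f\le 1/2$, and an LTD fluctuation of variance $\delta^2$. For every $f<1/2$ we find infinitely many retrieval states, each stable at a suitable threshold and a small enough loading rate. At $f=1/2$ and any small enough positive loading rate, no threshold and no initial state sustain a prescribed overlap for one period, although the known mean-field equations predict retrieval. Put $\Lambda=(1-2f)^2/|\log(1-2f)|$. As $f\to1/2$, the retrieval state reached from a stored pattern is lost at the loading rate $(1+o(1))\Lambda/(4+8\delta^2)$. When all thresholds and initial states are allowed, retrieval is first lost at a loading rate $(1-2f)^{2+o(1)}$, which for $\delta>0$ is at most $(1+o(1))\Lambda/(8\delta^2)$.

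## I. Introduction

Experiments show that the order of two spikes decides the sign of a synaptic change. A synapse is potentiated when the pre-synaptic spike comes first, and depressed when it comes second [1,2]. STDP is therefore a natural rule for learning sequences.

Sequence memory has been analyzed for many learning rules. With only the forward Hebbian term, unbiased patterns have a mean-field capacity of about $0.269$ [3]. Rate networks, wider learning windows and higher-order couplings have also been studied [4–6]. Matsumoto and Okada showed that an LTD term of equal size acts like the covariance rule [7]. They then found that the balance is needed only on average, and observed that the capacity decays as $1/\delta^2$ [8]. A nonzero mean imbalance was treated in [9]. These three papers use statistical neurodynamics and simulation, with sparse patterns in mind. Their equations keep one macroscopic overlap and predict retrieval with overlap close to $1-f$ for every $f$.

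However, the balanced rule gives an antisymmetric matrix. Goles proved that antisymmetric networks of $\pm1$ neurons, updated in parallel with zero thresholds and no ties, always end in cycles of length four [10]. His theorem does not cover nonzero thresholds or fluctuating synapses, but it raises a question: what allows the STDP network to run through a long sequence?

We prove that, at small loading rates, a nonzero threshold is not enough and the bias $1-2f$ is indispensable. The retrieved state has a second macroscopic overlap, of size $-f$, which closes the margin for the threshold at $f=1/2$. We determine how the capacity vanishes there. The main work is to exclude every other mode of retrieval, since for $f<1/2$ there are infinitely many. We know of no earlier rigorous capacity bound for this model.

Our Lyapunov function adapts that of Goles. The uniform control of errors follows Newman [11] and Komlós and Paturi [12]. The description of a threshold function by its overlaps goes back to Chow [13]. The new retrieval states are moving relatives of the mixture states [14,15] and correlated attractors [16] of symmetric networks.

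## II. Model

We use the model of [8] with zero mean imbalance. There are $N$ neurons with states $x_i(t)\in\{0,1\}$, updated by

$$u_i(t)=\sum_{j=1}^N J_{ij}x_j(t),\qquad x_i(t+1)=F(u_i(t)-\theta),\tag{1}$$

where $F(u)=1$ for $u\ge0$ and $F(u)=0$ otherwise. The $p=\lfloor\alpha N\rfloor$ patterns $\xi^\mu$ are indexed modulo $p$. Their bits are independent and equal $1$ with probability $f\in(0,1/2]$. Put

$$v=f(1-f),\qquad \Delta=1-2f,\qquad \Lambda=\Delta^2/\log(1/\Delta).$$

Products of positive powers of $\Delta$ with powers of $\log(1/\Delta)$ are read as $0$ at $\Delta=0$. The weights are

$$J_{ij}=\frac1{Nv}\sum_{\mu=1}^p\left\{\xi_i^{\mu+1}\xi_j^\mu-(1+\epsilon_{ij}^{\mu-1})\xi_i^{\mu-1}\xi_j^\mu\right\},\tag{2}$$

with independent $\epsilon_{ij}^\mu\sim\mathcal N(0,\delta^2)$.

We write $\langle\cdot\rangle$ for the average over neurons, $d(x,y)=\langle|x-y|\rangle$, and $\bar\xi=\xi-f$. The overlaps are $m^\mu(x)=\langle\bar\xi^\mu x\rangle/v$, and $m(t)=m(x(t))\in\mathbb R^p$. "With high probability" (w.h.p.) refers to $N\to\infty$ at fixed $f,\alpha,\delta$.

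A trajectory *retrieves with overlap* $\eta$ if $|m^t(t)|\ge\eta$ for $1\le t\le p$. The storage capacity $\alpha_C$ is the loading rate at which this first becomes impossible. Precisely, it is the supremum of those $a\ge0$ such that, for each $\alpha\in(0,a)$, w.h.p. some $\theta$ and some $x(1)$ give such a trajectory. Both may depend on the patterns and the weights.

## III. Theory

Let $(Km)^\nu=m^{\nu-1}-m^{\nu+1}$, so that $K$ is antisymmetric. Split $J=H+W$, where $W$ collects the terms containing $\epsilon$. Periodicity gives $Hx=Km(x)\cdot\bar\xi$, and hence

$$u(t)=h(t)+Wx(t),\qquad h(t)=w(t)\cdot\bar\xi,\qquad w(t)=Km(t).\tag{3}$$

Call a state $y$ *local* if it is obtained by applying one Boolean function of at most $1/\alpha$ consecutive patterns to every neuron. Its *signal* is $K\,\mathrm E[m(y)]\cdot\bar\xi$. The rest of $Jy$ is the *cross-talk noise*. As in [8], this noise is asymptotically Gaussian with variance

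$$\sigma^2=\alpha\,\mathrm E[y]\left\{2+\frac{\delta^2}{(1-f)^2}\right\}.\tag{4}$$

A proof is given in Appendix A.

The signal of $\xi^t$ is $\xi^{t+1}-\xi^{t-1}$, so the network passes to the states

$$y^t=\xi^t(1-\xi^{t-2}).\tag{5}$$

The state $y^t$ has mean overlap $1-f$ with $\xi^t$, but also $-f$ with $\xi^{t-2}$. Its signal is

$$(1-f)\xi^{t+1}-\xi^{t-1}+f\xi^{t-3}.\tag{6}$$

To produce $y^{t+1}$, the threshold must separate the levels $f$ and $1-f$.

More generally, for integers $1\le r\le n$ define

$$y^t_{n,r}=F(S^t-r),\qquad S^t=\sum_{j=0}^{2n-1}(-1)^j\xi^{t-2j}.\tag{7}$$

Let $\pi_l$ be the probability that the difference of two independent $\mathrm{Bin}(n-1,f)$ variables is $l$. This sequence is symmetric and log-concave, and $\pi_0>\pi_1$ by the Cauchy–Schwarz inequality. Hence $\pi_{r-1}>\pi_r$.

Up to sign, the mean overlap with a pattern is the probability that flipping its bit changes the state. For $y^t_{n,r}$ it equals $a$ for even $j$ and $-b$ for odd $j$, where

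$$a=(1-f)\pi_{r-1}+f\pi_r,\qquad b=f\pi_{r-1}+(1-f)\pi_r.$$

The signal is therefore $(a+b)S^{t+1}+b(\xi^{t+1-4n}-\xi^{t+1})$. It reproduces $y^{t+1}_{n,r}$ whenever

$$\left|\theta-(r-\tfrac12)(\pi_{r-1}+\pi_r)\right|<\tfrac12\Delta(\pi_{r-1}-\pi_r).\tag{8}$$

All these windows close at $f=1/2$.

To treat arbitrary trajectories, put $\tilde G(w)=\langle(w\cdot\bar\xi-\theta)_+\rangle$ and define the *defect*

$$\begin{aligned}D(x,w)&=\tilde G(w)-v\,w\cdot m(x)+\theta\langle x\rangle\\&=\big\langle|w\cdot\bar\xi-\theta|\,|x-F(w\cdot\bar\xi-\theta)|\big\rangle\ge0.\end{aligned}\tag{9}$$

Let $D^\pm(t)=D(x(t\pm1),\pm w(t))$ and $L(t)=\tilde G(w(t))-\theta\langle x(t)\rangle$. Since $w(t)\cdot m(t-1)=-w(t-1)\cdot m(t)$, we have

$$D^-(t)=D^+(t-1)+\tilde G(-w(t))-\tilde G(w(t))+L(t)-L(t-1).\tag{10}$$

Moreover $D^+(t)\le\langle|Wx(t)|\rangle$, by (1) and (9).

For nearly unbiased patterns and small $\alpha$, the function $\tilde G$ is nearly even. Equation (10) then makes $D^-$ small on average, so the present state nearly determines the previous one as well as the next one. We will show that such a trajectory can advance only by breaking near-ties at the threshold, and that the noise limits this.

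## IV. Results

The states (7) survive an extensive number of patterns.

**Theorem 1.** *Fix $f<1/2$, $\delta\ge0$, $1\le r\le n$, and $\theta$ satisfying (8). For every small enough $\rho>0$, and then every small enough $\alpha>0$, the following holds w.h.p. If $d(x(1),y^1_{n,r})\le\rho$, then $d(x(t),y^t_{n,r})\le\rho$ for all $t\ge1$.*

For example, take $f=0.1$ and $\theta=0.52$, as in [8]. The usual state $y_{1,1}$ has overlap $0.9$. At small $\alpha$ it coexists with $y_{2,1}$, which has overlap $0.747$ and window $0.163<\theta<0.747$.

Next we start from a stored pattern and locate the point at which the state (5) is lost.

**Theorem 2.** *Fix $\delta\ge0$, let $c_*=1/(4+8\delta^2)$, and let $x(1)=\xi^1$.*

*(a) Let $c<c_*$. If $\Delta>0$ is small enough, $0<\alpha\le c\Lambda$ and $\theta=1/2$, then w.h.p., for all $t\ge2$,*
$$d(x(t),y^t)\le\Delta/\log^2(1/\Delta)\quad\text{and}\quad m^t(t)>1/2.$$

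*(b) Let $c>c_*$. If $\Delta\ge0$ and $\alpha>0$ are small enough and $\alpha\ge c\Lambda$, then w.h.p., for every $\theta$, there is $t\in\{2,3,4\}$ with $d(x(t),y^t)\ge d_0$. Here $d_0>0$ depends only on $\delta$.*

In view of Theorem 1, leaving $y^t$ need not mean losing the sequence. The main result covers all trajectories.

**Theorem 3.** *Fix $\eta>0$. For $\delta>0$, fix also $c>1/(8\delta^2)$. There are $\alpha_0,C_0>0$ with the following property. Suppose that $0\le\Delta\le\alpha_0$, $0<\alpha\le\alpha_0$, and*

$$\alpha\ge c\Lambda\quad(\delta>0),\qquad \alpha\ge C_0\Delta^2\log^2(1/\Delta)\quad(\delta=0).$$

*Then w.h.p. no threshold and no initial state give retrieval with overlap $\eta$.*

Fix any $\eta\in(0,1/2]$. For every $\delta\ge0$, Theorems 2 and 3 give $\alpha_C=0$ at $f=1/2$, and $\alpha_C=\Delta^{2+o(1)}$ as $f\to1/2$. For $\delta>0$ they give

$$\frac{1-o(1)}{4+8\delta^2}\ \le\ \frac{\alpha_C\,|\log(1-2f)|}{(1-2f)^2}\ \le\ \frac{1+o(1)}{8\delta^2}.\tag{11}$$

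The two constants have ratio $1+1/(2\delta^2)$. Thus, when $f\to1/2$ and then $\delta\to\infty$, the $1/\delta^2$ law observed in [8] holds with the exact coefficient $\Lambda/8$.

Theorems 1 and 2 are proved in Appendix B, and Theorem 3 in Appendix C.

## V. Discussion

We examined what balanced STDP requires of the patterns it stores. The LTD term cancels the mean firing rate, but it also leaves a negative image of an earlier pattern in the retrieved state. This image is small for the sparse patterns of [7–9]. Near $f=1/2$ it controls the capacity.

The logarithm in (11) comes from feedback. The margin for the threshold is $\Delta$, and a fraction $\rho$ of noise-induced errors narrows it by an amount of order $\rho$. Retrieval therefore needs $\exp(-\Delta^2/8\sigma^2)\lesssim\Delta$.

Two points remain open. Theorem 3 does not exclude a return of retrieval at loading rates above $\alpha_0$. We also do not know whether a specially chosen initial state can improve on the constant $c_*$.

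## Appendix A: Estimates for the random network

Let $\alpha\le1/2$, and let $Q$ be the upper tail of the standard Gaussian. Constants $C$ in this appendix depend only on $\delta$ and a lower bound for $f$.

A *cell* is the set of neurons with prescribed values of some pattern bits. A *half-space* is a set $\{i:w\cdot\bar\xi_i\ge\theta\}$. The intersection of a cell and a half-space is a half-space, as one sees by adding large weights on the prescribed bits. Put $G_f(w)=\mathrm E(w\cdot\bar\xi-\theta)_+$. Such expectations refer to the bits of a generic neuron, with $w$ held fixed.

The following statements hold w.h.p.

**(A1)** We have $\|W\|\le C\sqrt\alpha$, and $\langle(w\cdot\bar\xi)^2\rangle\le C\|w\|^2$ for all $w$. For all $e\in\{0,\pm1\}^N$ with $\langle|e|\rangle\le\rho\le1$,
$$\|m(e)\|\le C\left\{\sqrt{\alpha\rho}+\rho\sqrt{\log(2/\rho)}\right\}.$$

**(A2)** The fraction of neurons in any half-space is within $C\sqrt\alpha$ of its probability. For all $w$ and $\theta$,
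$$|\tilde G(w)-G_f(w)|\le C\sqrt\alpha\,(\|w\|+|\theta|).$$

**(A3)** For every local $y$, the vector $g=m(y)-\mathrm E\,m(y)$ satisfies $\|g\|_\infty\le\alpha$, $\|g\|^2\le C\alpha$ and $\|Kg\|^2\ge\alpha\,\mathrm E[y]$.

**(A4)** Let $\delta>0$ and $\sigma_y^2=\alpha\delta^2\mathrm E[y]/(1-f)^2$. For every local $y\not\equiv0$, every half-space $\mathcal A$, every $b$ and either sign,
$$\langle 1_{\mathcal A}\,1[\pm Wy>b]\rangle\ge\langle1_{\mathcal A}\rangle Q(b/\sigma_y)-C\sqrt{\alpha\log(1/\alpha)}.$$

**(A5)** Fix a local $y\not\equiv0$ and a cell defined by finitely many bits. The empirical distribution function of the cross-talk noise in this cell is uniformly within $o(1)$ of that of $\mathcal N(0,\sigma^2)$. This holds simultaneously for all $p$ cyclic shifts of $y$ and the cell.

*Proof.* The standard inequalities named here are in [17], except for the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [18].

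A $k\times l$ matrix with independent centered entries of sub-Gaussian norm $O(1)$ has norm at most $C(\sqrt k+\sqrt l+s)$, except with probability $2e^{-s^2}$. Apply this to the patterns restricted to each set of $k$ neurons, with $s^2=p+\log\binom Nk$, and take a union bound. Given the patterns, the $W_{ij}$ are independent centered Gaussians. W.h.p. their variances are all $(1+o(1))\alpha\delta^2/\{N(1-f)^2\}$. The same norm bound applies to $W$, and (A1) follows.

Half-spaces have VC dimension at most $p+1$. The VC bound $C\sqrt{(p+1)/N}$ on the expected uniform deviation, together with bounded differences, gives the first part of (A2). The process $\tilde G-G_f$ has sub-Gaussian increments of size $C/\sqrt N$ times the Euclidean distance in $(w,\theta)$. Dudley's tail bound on the unit ball of $\mathbb R^{p+1}$, and homogeneity, give the second part.

There are $O(p)$ local states. Given the patterns on which $y$ depends, the other coordinates of $m(y)$ are independent and centered, with variance $\langle y\rangle/(Nv)$ and sub-Gaussian norm $O(N^{-1/2})$. The Hoeffding and Hanson–Wright inequalities give, except with probability $O(N^{-10})$,

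$$\|g\|_\infty=o(1),\qquad\|g\|^2=\frac{\alpha\mathrm E[y]}v+o(1),\qquad\|Kg\|^2=\frac{2\alpha\mathrm E[y]}v+o(1).\tag{12}$$

This proves (A3).

For (A4), condition on the patterns. By Sauer's lemma there are at most $\exp\{CN\alpha\log(1/\alpha)\}$ half-spaces. The entries of $Wy$ are independent Gaussians with variance $(1+o(1))\sigma_y^2$. Apply the DKW inequality to the standardized entries in each half-space, and take a union bound.

For (A5), divide the neurons into blocks of about $\sqrt N$. Given the bits of neuron $i$, the terms $H_{ij}y_j$ with $j\ne i$ are independent. They have mean $O(1/N)$ and sub-Gaussian norm $O(N^{-1/2})$, and $H_{ii}=0$. Hence the block containing $i$ contributes $o(1)$ to $(Hy)_i$, except with probability $O(N^{-10})$.

The other blocks contribute $Km'\cdot\bar\xi_i$, where $m'$ is independent of the block of $i$ and $m'-\mathrm E\,m(y)$ satisfies (12). By the Berry–Esseen theorem, this contribution minus the signal is asymptotically $\mathcal N(0,2\alpha\mathrm E[y])$, also when finitely many bits of $i$ are fixed. The DKW inequality within each block gives the same limit for the empirical distribution, with failure probability $O(N^{-10})$. Finally, condition on the patterns, add the independent Gaussians $Wy$, and use Hoeffding's inequality. A union bound over shifts and blocks completes the proof. ∎

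## Appendix B: Derivation of Theorems 1 and 2

We first give a condition for stability. Let $\theta$ lie in the window (8), at distance at least $g$ from both ends. Suppose that $0<g'<g$ and

$$4Q\!\left(\frac{g-g'}\sigma\right)<\rho,\qquad C_1\left\{\sqrt\alpha+\rho\log(2/\rho)\right\}\le g',\tag{13}$$

where $C_1$ is a large constant. Let $x=y^t_{n,r}+e$ with $\langle|e|\rangle\le\rho$. An error at the next step needs one of three events.

- The cross-talk noise of $y^t_{n,r}$ has modulus at least $g-g'$. By (A5), this affects a fraction at most $\rho/2$.
- $|We|>g'/2$. By (A1), this affects a fraction at most $C\alpha\rho/g'^2\le\rho/4$.
- $|He|>g'/2$. This affects a fraction at most $\rho/4$. Otherwise, let $e'$ carry the signs of $He$ on $\lceil\rho N/4\rceil$ such neurons. Then (A1) gives
$$\rho g'/8\le\langle e'He\rangle=v\,m(e')\cdot Km(e)\le C\rho\{\alpha+\rho\log(2/\rho)\},$$
contrary to (13).

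The next state is thus within $\rho$ of $y^{t+1}_{n,r}$. This holds for all $t$ and $e$ at once, so it can be iterated. Taking $g'=g/2$ proves Theorem 1.

For Theorem 2, note that $8\sigma^2=(1+o(1))\alpha/c_*$ for the state (5) as $\Delta\to0$. In part (a), take $g=\Delta/2$, $\rho=\Delta/\log^2(1/\Delta)$, and $g'$ a small fixed multiple of $\Delta$. The tail in (13) is then at most $\Delta^{1+c_1}$ for some $c_1>0$, so (13) holds. The first step from $\xi^1$ has margin $1/2$, and its error fraction is at most $\alpha^3$ by (A5). Finally, (A3) gives $m^t(t)\ge1-f-C\rho-\alpha>1/2$.

For part (b), put $\kappa=\Delta+\sqrt\alpha$ and suppose that all three distances are below $d_0$. By (A1) and (A3), the mean square difference between $u(2)$ and the signal (6) is at most $C(d_0+\alpha)$. The cells $(\xi^3,\xi^1,\xi^{-1})=(1,0,0)$ and $(0,0,1)$ each hold about $1/8$ of the neurons. They have signals $1-f$ and $f$, and $y^3$ equals $1$ on the first and $0$ on the second. If $d_0$ is small, this forces $\theta\in[1/4,3/4]$.

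Then $d(x(2),y^2)\le\alpha^3$ by (A5). Hence $|u(2)-Jy^2|\le\alpha$ outside a fraction $O(\alpha)$. Up to another such fraction, all errors of $x(3)$ lie in the two cells above.

Consider the margin at the next step,

$$\gamma=w^4(3)-w^0(3)=\langle x(3)\chi\rangle/v,\qquad\chi=\xi^3+\xi^1-\xi^5-\xi^{-1}.$$

With $y^3$ in place of $x(3)$, it would be $\Delta+O(\alpha)$. An error in the first cell changes $x\chi$ by $\xi^5-1\le0$, and an error in the second changes it by $-1-\xi^5<0$. In one of the two cells, the signal is on the correct side of $\theta$ by at most $\Delta/2$. Apply (A5) to the part of that cell with $\xi^5=0$. This gives

$$\gamma\le\Delta+C\alpha-C^{-1}Q\big((\Delta/2+\alpha)/\sigma\big).$$

The last tail is at least $\kappa^{1-c_1}$ for some $c_1>0$. If $\sqrt\alpha\le\Delta$, this follows from $\alpha\ge c\Lambda$ and $c>c_*$. Otherwise the tail is bounded below by a constant. Therefore $\gamma<0$ and $|\gamma|/\sqrt\alpha\to\infty$ as $\kappa\to0$.

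On the cells $(\xi^4,\xi^2,\xi^0)=(1,0,0)$ and $(0,0,1)$, the quantity $h(3)-\theta$ equals $Z$ and $Z+|\gamma|$, respectively, where $Z$ is one affine function of the other bits. One of the events $Z\le-|\gamma|/2$ and $Z+|\gamma|\ge|\gamma|/2$ has probability at least $1/2$. By (A1), $|Wx(3)|<|\gamma|/2$ outside a fraction $o(1)$. Now (A2) gives $d(x(4),y^4)\ge1/16-o(1)$, a contradiction for $d_0\le1/20$. ∎

## Appendix C: Derivation of Theorem 3

We begin with an outline. If the theorem fails, (10) yields a limiting trajectory whose defects vanish in both directions of time. We show that such a trajectory is eventually a moving block like (7), with an exact tie at the threshold. We then return to the finite networks, bound the margin that breaks this tie, and compare it with the noise.

### 1. Approximate reversibility

Suppose the theorem fails. Then there is a sequence of parameters with $\alpha>0$ and $\kappa=\Delta+\sqrt\alpha\to0$, such that

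$$\alpha\ge c\Lambda\quad(\delta>0),\qquad\Delta\log(1/\Delta)=o(\sqrt\alpha)\quad(\delta=0).\tag{14}$$

For each member we can choose a network with $p\ge\alpha^{-2}$ that satisfies (A1)–(A4), together with a threshold and a trajectory that retrieves with overlap $\eta$. From now on, limits and the symbols $o$ and $O$ refer to this sequence. They are taken along a fixed free ultrafilter, so every bounded real sequence converges.

By (A1), $\|m(t)\|$ and $\langle u(t)^2\rangle$ are uniformly bounded. Since $|m^2(2)|\ge\eta$ and $\langle\bar\xi^\mu\rangle=o(1)$, the fractions of firing and of silent neurons at time $2$ are bounded below. Hence $\theta$ is bounded, and so is $L(t)$.

Let $S=w\cdot\bar\xi-\theta$, and let $S^{\nu,b}$ be its value with $\xi^\nu=b$. For almost every $f$,

$$\frac{\partial G_f}{\partial f}=\sum_\nu\mathrm E\left[S_+^{\nu,1}-S_+^{\nu,0}-w^\nu F(S)\right].$$

The bracket has modulus at most $|w^\nu|$, and it vanishes unless flipping $\xi^\nu$ changes $F(S)$. That event has probability $|\mathrm E[\bar\xi^\nu F(S)]|/v$. By Bessel's inequality, the squares of these probabilities sum to at most $1/(4v)$. Thus $|G_f(w)-G(w)|\le C\Delta\|w\|$, where $G=G_{1/2}$ is an even function of $w$.

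Together with (A2), this gives $\tilde G(-w(t))-\tilde G(w(t))=O(\kappa)$. Also $D^+(t)=O(\sqrt\alpha)$ by (A1). Summing (10) yields $\sum_{t=2}^pD^-(t)=O(p\kappa)$. By averaging, some $t_*\in[p/3,2p/3]$ satisfies

$$\sum_{t=2}^p\frac{D^-(t)}{1+(t-t_*)^2}=O(\kappa).$$

Shift the time and the pattern index so that $t_*=0$. For every fixed integer $t$, we then have

$$|m^t(t)|\ge\eta,\qquad D^\pm(t)=O(\kappa).\tag{15}$$

### 2. Limiting overlaps

In parts 2–4, a *vector* is a norm-bounded sequence of elements of $\mathbb R^p$. Two vectors are identified if the norm of their difference tends to $0$. A *site* is a sequence of pattern indices, modulo the ultrafilter. Under shifts by $\pm1$ the sites split into copies of $\mathbb Z$, one of which consists of the constant sequences.

Write $\hat m^\nu=\lim m^\nu$, and let $\operatorname{supp}m$ be the set of sites with $\hat m^\nu\ne0$. These limits are square-summable. It follows that $\operatorname{supp}m$ is finite whenever $\operatorname{supp}Km$ is finite.

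Write $m\in\partial(w)$ if, for every vector $w'$,

$$G(w')\ge G(w)+\tfrac14\,m\cdot(w'-w)-o(1).$$

By (9), (15) and the evenness of $G$,

$$m(t+1)\in\partial(w(t)),\qquad-m(t-1)\in\partial(w(t)).\tag{16}$$

Evenness also gives $\partial(-w)=-\partial(w)$. For $m\in\partial(w)$, call a site *idle* if $\hat w^\nu\ne0=\hat m^\nu$.

Let $\zeta$ have independent fair entries $\pm1/2$, and define the probability of a tie by

$$\tau(w)=\inf_{b>0}\lim\mathrm{Prob}[\,|w\cdot\zeta-\theta|\le b\,].$$

**Lemma.** *Let $m,m'\in\partial(w)$.*

*(a) $\lim\|m-m'\|\le2\tau(w)^{1/2}\le2|\operatorname{supp}w|^{-1/4}$.*

*(b) Let $I$ be a finite nonempty set of idle sites of $m$, and put $E=\sum_{\nu\in I}|\hat w^\nu|$. Let $w'$ be $w$ with these coordinates set to zero. Then $\tau(w')=0$, and*
$$m=4\,\mathrm E[\zeta F(w'\cdot\zeta-\theta)].\tag{17}$$
*Moreover $|\hat w^\nu|\ge E$ on $\operatorname{supp}m$. In particular, $\operatorname{supp}m\subset\operatorname{supp}w$.*

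*(c) If $m\ne m'$ and both have idle sites, then each has exactly one, and $|\hat w|$ takes the same value at these two sites.*

*Proof.* We use the identity $(a+b)_++(a-b)_+-2a_+=(|b|-|a|)_+$.

For (a), let $e$ be a unit vector, let $\lambda>0$, and put $S=w\cdot\zeta-\theta$. Test $m$ at $w+\lambda e$ and $m'$ at $w-\lambda e$. This gives

$$\tfrac\lambda4(m-m')\cdot e-o(1)\le\mathrm E(\lambda|e\cdot\zeta|-|S|)_+\le\tfrac\lambda2\left\{\mathrm{Prob}[|S|\le\sqrt\lambda]+\tfrac\lambda4\right\}^{1/2}.$$

Choose $e$ parallel to $m-m'$, take the limit, and let $\lambda\to0$. The second inequality in (a) is the Littlewood–Offord bound of Erdős [19]: if $k$ coefficients have modulus at least $a$, then $w\cdot\zeta$ lies in any given interval shorter than $a$ with probability at most $k^{-1/2}$.

For (b), idleness gives $G(w')\ge G(w)-o(1)$. On the other hand,

$$G(w)-G(w')=\tfrac12\,\mathrm E\big(|(w-w')\cdot\zeta|-|w'\cdot\zeta-\theta|\big)_+\ge0.$$

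The first modulus equals $E/2+o(1)$ with probability at least $2^{-|I|}$, independently of the second. Hence $\mathrm{Prob}[|w'\cdot\zeta-\theta|\le b]\to0$ for every $b<E/2$, and $\tau(w')=0$.

We also have $G(w)-G(w')\to0$, so $m\in\partial(w')$. The right side of (17) belongs to $\partial(w')$ as well, and (a) gives (17). If flipping $\zeta^\nu$ changes $F(w'\cdot\zeta-\theta)$, then $|w'\cdot\zeta-\theta|\le|w^\nu|/2$ before or after the flip. This has vanishing probability when $|\hat w^\nu|<E$, and then $\hat m^\nu=0$.

For (c), $\operatorname{supp}w$ is finite by (a). Let $I,I'$ be the full idle sets, with totals $E,E'$. A common idle site would give $m=m'$ by (17). Hence $I'\subset\operatorname{supp}m$ and $I\subset\operatorname{supp}m'$. By (b), $E'\ge|I'|E$ and $E\ge|I|E'$, which proves (c). ∎

### 3. Motion of the support

Each vector occurs only finitely often, up to sign, among $m(0),m(1),\dots$, because an occurrence at time $t$ forces a coordinate of modulus at least $\eta$ at site $t$.

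We erase the loops of this sequence. Let $t_0$ be the last time at which $\pm m(0)$ occurs, and let $t_{j+1}$ be the last time at which $\pm m(t_j+1)$ occurs. The vectors $M_j=m(t_j)$ are distinct up to sign. For $j\ge1$, (16) shows that $\partial(KM_j)$ contains both $M_{j-1}$ and $M_{j+1}$, with suitable signs. By part (a) of the lemma, $KM_j$ and $M_j$ have finite supports.

Let $A_j$ and $B_j$ be the largest and smallest constant sites in $\operatorname{supp}M_j$. The corresponding ends for $KM_j$ are $A_j+1$ and $B_j-1$.

Suppose that, for some $j\ge1$, $M_{j+1}$ has no idle site for $KM_j$. Then $A_{j+1}\ge A_j+1$ and $B_{j+1}\le B_j-1$. Hence $M_j$ has at least two idle sites for $KM_{j+1}$. By (c), $M_{j+2}$ has none, and by (b),

$$\operatorname{supp}M_j\subsetneq\operatorname{supp}KM_{j+1}\subset\operatorname{supp}M_{j+2}.$$

The same now holds at every later index, so the supports grow without bound. By (a), $\min_\pm\lim\|M_{j+2}\pm M_j\|\to0$ as $j\to\infty$. For any $l$ and all large $j$, the vector $M_j$ then has coordinates of modulus at least $\eta/2$ at $t_j,t_{j+2},\dots,t_{j+2l}$. This contradicts the uniform bound on its norm.

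Thus $M_{j+1}$ always has an idle site, and (b) gives $A_{j+1}\le A_j+1$. Also $t_{j+1}\ge t_j+1$ and $t_j\le A_j$. The nonnegative integers $A_j-t_j$ are therefore nonincreasing, hence eventually constant. From then on, both $t_j$ and $A_j$ increase by exactly one.

We conclude that, for all large $t$, the front $A(t)$ of $m(t)$ advances by one at each step, $m(t+1)\ne-m(t-1)$, and $m(t+1)$ has an idle site for $w(t)$. The site $A(t)+1$ is idle for $-m(t-1)$. By (b) and (c),

$$\operatorname{supp}m(t-1)=\operatorname{supp}w(t)\setminus\{A(t)+1\}.\tag{18}$$

### 4. Form of the limiting state

Call a class of sites under shifts by $\pm2$ a *chain*. Suppose that $m(t)$ has support on a chain not containing $A(t)$. By (18), this part of the support becomes longer by two at each step back in time. The support was finite when (18) began to hold, so this is impossible for large $t$.

The support therefore lies on one chain. By (18), its rear end also advances by one at each step. Write it as $A(t)-2(k-1)$, with $k\ge1$ fixed, and introduce the moving coordinates

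$$m_j(t)=m^{A(t)-2j}(t),\qquad w_j(t)=w^{A(t)+1-2j}(t)=m_j(t)-m_{j-1}(t).$$

At the site of $w_j(t)$, the two vectors in (16) have coordinates $m_j(t+1)$ and $-m_{j-1}(t-1)$. Their idle sites are $j=k$ and $j=0$, respectively. By (c), $|\hat w_0(t)|=|\hat w_k(t)|$. That is, $|\hat m_0(t)|=|\hat m_{k-1}(t)|=:a_t>0$.

Formula (17) represents these two vectors by threshold functions which omit $\zeta_k$ and $\zeta_0$, respectively. Neither function has ties in the limit. Exchanging $\zeta_0$ with $\pm\zeta_k$ therefore turns one into the other, up to probability $o(1)$. Hence

$$a_{t+1}=a_{t-1},\qquad|\hat m_j(t+1)|=|\hat m_{j-1}(t-1)|\quad(1\le j<k).$$

Iterating gives $|\hat m_j(t)|=a_t$ for $0\le j<k$ and all large $t$. By (b), $\hat w_j(t)\ne0$ for these $j$, so the signs of the $\hat m_j(t)$ alternate. By (17), $\hat m_0(t+1)$ has the sign of $\hat w_0(t)=\hat m_0(t)$. Thus $\hat m_j(t)=\varsigma(-1)^ja_t$ for a fixed sign $\varsigma$.

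Let $s(t)$ be the norm of $w(t)$ outside the $k+1$ sites $j=0,\dots,k$, and let $Y(t)$ be the contribution of this remainder to $h(t)$. Its largest coordinate tends to $0$. If $\lim s(t)>0$, the Berry–Esseen theorem would give $\tau(w(t))=0$. But $\tau(w(t))>0$ by (a), so $s(t)\to0$.

For every integer $j$, let $z_j(t)$ be $\xi^{A(t)-2j}$ if $\varsigma(-1)^j=1$, and $1-\xi^{A(t)-2j}$ otherwise. With $z=z(t)$ and $a=a_{t-1}$,

$$h(t-1)=a(z_0+2z_1+\dots+2z_{k-1}+z_k-k)+Y(t-1)+o(1).$$

Since ties have positive probability, $\lim\theta=a(l-k)$ for an integer $l\in[0,2k]$. If $l$ were even, the function in (17) would not depend on $z_0$ in the limit, contrary to $\hat m_0(t)\ne0$. So $l=2r_t-1$, where $1\le r_t\le k$ and $r_{t+2}=r_t$.

Put $\Sigma=z_0+\dots+z_{k-1}$ and $y(t)=F(\Sigma-r_t)$. Using $z_j(t+2)=1-z_{j-1}(t)$, we obtain

$$h(t-1)-\theta=a(2\Sigma-2r_t+1+z_k-z_0)+Y(t-1)+o(1),\tag{19}$$

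$$-h(t+1)-\theta=a(2\Sigma-2r_t+1+z_{-1}-z_{k-1})-Y(t+1)+o(1).\tag{20}$$

The terms $o(1)$ are uniform over neurons.

### 5. Errors and margin

The following estimates hold for each large fixed $t$, with constants that may depend on $t$, $k$ and $a_t,a_{t-1}$. Let $\rho=\rho(t)=d(x(t),y(t))$. Let $\omega$ be the fraction of neurons with $x(t)\ne y(t)$ and $z_{-1}=y(t)$.

For these neurons, the integer in (20) is at least $1$ if $y(t)=1$, and at most $-1$ if $y(t)=0$. Each of them contributes at least $a/2$ to the defect $D^-(t+1)$, unless $|Y(t+1)|\ge a/3$. By (15) and (A1),

$$\omega\le C\{\kappa+s(t+1)^2\}.\tag{21}$$

Every other erroneous neuron has $(x-y)(z_{-1}-\mathrm Ez_{-1})\ge f$. By (A3), $\langle y(z_{-1}-\mathrm Ez_{-1})\rangle=O(\alpha)$. Therefore

$$\rho\le C\{|m_{-1}(t)|+\omega+\alpha\}.\tag{22}$$

In particular, $\rho\to0$.

Next fix values of $z_1(t+1),\dots,z_{k-1}(t+1)$ with sum $r_{t+1}-1$. Let $\mathcal C_1$ and $\mathcal C_0$ be the cells with these values and with $(z_0,z_k)(t+1)=(1,0)$ and $(0,1)$, respectively. Let $\mathcal C_*$ be the cell in which all $k+1$ bits of $\mathcal C_1$ are reversed. There are numbers $\beta$ and $\gamma$ such that

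$$\begin{array}{lll}
y(t+1)=1,&h(t)-\theta=\beta+Y(t)&\text{on }\mathcal C_1,\\
y(t+1)=0,&h(t)-\theta=\beta-\gamma+Y(t)&\text{on }\mathcal C_0,\\
y(t-1)=0,&-h(t)-\theta=\beta-Y(t)+O(\Delta)&\text{on }\mathcal C_*.
\end{array}\tag{23}$$

Write $s=s(t)$. For a generic neuron, $Y(t)$ is centered, has variance $vs^2$ and fourth moment $O(s^4)$, and is independent of the $k+1$ bits. Thus $\mathrm EY_+=\mathrm EY_-\ge s/C$. The Paley–Zygmund inequality and (A2) give $c_1>0$ with the following property:

$(*)$ Each of the three cells meets each of $\{Y(t)\ge c_1s\}$ and $\{Y(t)\le-c_1s\}$ in at least $c_1N$ neurons.

Apply $(*)$ to $\mathcal C_1$ and $\mathcal C_*$ with $Y(t)\le-c_1s$. Since $\rho(t\pm1)\to0$, the defect bounds (15) give $c_1s-\beta\le C\kappa$ and $c_1s+\beta\le C\kappa$. Using (21) as well, we get

$$s=O(\kappa),\qquad\omega=O(\kappa).\tag{24}$$

Put $R=\rho\sqrt{\log(2/\rho)}$, and consider the $\lfloor p/4\rfloor$ overlaps $m_{-1}(t),m_{-2}(t),\dots$ ahead of the front. By (A1) and (A3), their norm is at most $C(\sqrt\alpha+R)$. Their successive differences have norm at most $s$. One of them has square $O(1/p)=O(\alpha^2)$. Telescoping the squares gives $m_{-1}(t)^2\le Cs(\sqrt\alpha+R)+C\alpha^2$. By (22),

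$$\rho^2\le C\{s(\sqrt\alpha+R)+\omega^2+\alpha^2\}.\tag{25}$$

It remains to bound the margin $\gamma$. With $z=z(t)$ and $y=y(t)$,

$$\gamma=\varsigma\{w_0(t)-(-1)^kw_k(t)\}=\langle x(t)\chi\rangle/v,\qquad\chi=z_{-1}+z_0-z_{k-1}-z_k.$$

If the integer in (19) is nonzero, an error at time $t$ requires $|Y(t-1)+Wx(t-1)|\ge a/2$. By (24) and (A1), such errors form a fraction $O(\kappa^2)$. If the integer is zero, then $z_0=y$ and $z_k=1-y$. An error there has $(x-y)\chi\le0$, and $(x-y)\chi\le-1$ if it is counted in $\omega$. With (A3), this gives

$$\gamma\le\mathrm E[y\chi]/v-\omega/v+O(\kappa^2).$$

The term $\mathrm E[y\chi]/v$ is the probability that flipping $z_0$ changes $y$, minus the same probability for $z_{k-1}$. It vanishes for odd $k$, because the two bits have the same law. For even $k$, its modulus is $\Delta|P_{r_t-1}-P_{r_t-2}|$, where $P$ is the law of $z_1+\dots+z_{k-2}$.

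Let $q=\mathrm E[y]$, which is bounded below. For even $k$, the event $z_0=z_{k-1}=1$ has probability $v$. Both values of $P$ are thus at most $\min(1,q/v)\le\sqrt{q/v}$. For every $k$, therefore,

$$\gamma\le\Delta\sqrt{q/v}-\omega/v+O(\kappa^2).\tag{26}$$

### 6. Comparison with the noise

*The case $\delta>0$.* By (24) and (25), $\rho(t)$ and $\rho(t+1)$ are $O(\kappa\sqrt{\log(1/\kappa)})$. Put

$$b=\tfrac12\Delta\sqrt{q/v}+C\kappa^2\ge\gamma/2,\qquad b'=\sqrt\alpha/\log(1/\kappa).$$

By (A1), $|W(x(t)-y)|\le b'$ outside a fraction $C\rho\log^2(1/\kappa)$. Discard these exceptional neurons.

If $\beta\le b$, every remaining neuron of $\mathcal C_1$ with $Y(t)\le0$ and $Wy<-b-b'$ is wrong at time $t+1$. If $\beta>b$, the same is true of every remaining neuron of $\mathcal C_0$ with $Y(t)\ge0$ and $Wy>b+b'$. In either case, $(*)$ and (A4) give

$$c_1Q\!\left(\frac{b+b'}{\sigma_y}\right)\le\rho(t+1)+C\rho(t)\log^2\frac1\kappa+C\sqrt{\alpha\log\frac1\alpha}\le\kappa^{1-o(1)}.$$

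Here $b+b'=\sqrt q\,(\Delta+o(\kappa))$ and $\sigma_y=(2+o(1))\delta\sqrt{\alpha q}$. Hence

$$\frac{(\Delta+o(\kappa))^2}{8\delta^2\alpha}\ge(1-o(1))\log\frac1\kappa.$$

This forces $\sqrt\alpha=o(\Delta)$, and then $\alpha\le(1+o(1))\Lambda/(8\delta^2)$. This contradicts (14).

*The case $\delta=0$.* Now $x(t+1)=F(h(t)-\theta)$ exactly. Since $\rho(t+1)\to0$, each set in $(*)$ contains a neuron that is correct at time $t+1$. By (23), $\beta\ge c_1s$ and $\gamma>\beta+c_1s$. Then (26) gives $s+\omega=O(\lambda)$, where $\lambda=\Delta+\alpha$. By (14), $\lambda\log(1/\alpha)=o(\sqrt\alpha)$.

On the other hand, $K\,\mathrm E[m(y)]$ vanishes outside the $k+1$ sites. Hence (A3) and (A1) give

$$s\ge\sqrt{\alpha q}-C(\alpha+\sqrt{\alpha\rho}+R).$$

Since $s=o(\sqrt\alpha)$ and $\rho\to0$, it follows that $R\ge\sqrt\alpha/C$, and in particular $\rho\ge\alpha$. Now (25) yields $\rho^2\le C\lambda R$. Consequently

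$$R\le C\lambda\log(2/\rho)\le C\lambda\log(2/\alpha)=o(\sqrt\alpha),$$

which contradicts $R\ge\sqrt\alpha/C$. ∎
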